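# How Many Similarity Scores Does Soft Set Containment Need? A Lifting Theorem for Fixed-Size Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

A document softly contains a query if every query item is close to some document item. Search systems replace this test by one or a few similarity scores, such as dot products or hinge distances, between fixed-size encodings of the two sets. We determine how many scores this takes. The encoders are arbitrary, the scores are piecewise polynomial with polyhedral pieces, and a semialgebraic rule combines them. The size of the system is arbitrary but may not grow with the corpus.

For $a$ query items and $b$ document items of dimension at least $2a+b+1$, exact decisions need $ab$ scores, one for each pair of items. Error at most $\delta\le 1/100$ on every distribution of query–document pairs takes $\Theta(a\log(a/\delta))$ scores, provided $2^b\ge a/\delta$. Both results follow from a general theorem: for every Boolean rule on item matches, the best worst-case error of $m$ scores equals that of $m$ parities of the match bits. The same holds for adaptive systems and parity decision trees. The hard distributions have margins that shrink with the size of the system, and we give no explicit bound on their support.

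## 1 Introduction

Take a query $q=(\vec q_1,\dots,\vec q_a)$ and a document $x=(\vec x_1,\dots,\vec x_b)$ whose items are unit vectors in $\mathbb R^d$. Two items *match* if their inner product is at least a threshold $\theta\in(-1,1)$. The document **softly contains** the query if

$$\forall i\in[a]\ \ \exists j\in[b]:\quad\langle\vec q_i,\vec x_j\rangle\ge\theta. \tag{1}$$

Checking (1) directly uses $ab$ inner products. Roy et al. [1] build their index on a cheaper surrogate. Each set is encoded as one vector, and relevance is judged by the hinge distance $\|[\boldsymbol q-\boldsymbol x]_+\|_1$. They approximate this distance in turn by a dot product of finitely many Fourier features. Multi-vector systems [2] keep many scores instead.

**Our goal** We ask what is lost when item comparisons are replaced by a few scores. The encoders may be arbitrarily powerful, and the encodings may be far longer than the sets they encode. Can this freedom reduce the number of scores?

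**Prior work and its limitations** Lower bounds for retrieval have mostly concerned the *dimension* needed by *one* dot product [3–6]. The closest result in communication complexity is due to Bun and Juvekar [7], who show that intersecting two matrices of sign-rank $\Theta(n)$ can give sign-rank $2^{\Theta(n)}$. These bounds leave open that a large enough dimension suffices once $a,b,d$ are fixed. They also do not cover two scores followed by a neural network.

### 1.1 Our contributions

**An exact characterization** For $d\ge2a+b+1$ and any Boolean rule on the match bits, $m$ scores achieve the same worst-case error as $m$ parities of those bits (Theorem 3.3). In particular, the number of scores needed for exact decisions is the Fourier dimension of the rule.

**Tight bounds for soft containment** Exact containment needs $ab$ scores. For long enough documents and small $\delta$, error $\delta$ takes $\Theta(a\log(a/\delta))$ scores. For large $a$ and $b$ with $2^b\gg a$, a single score can be forced close to chance (Section 4).

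**A lifting theorem for sign-rank** We construct distributions on which any fixed number of matrices of bounded sign-rank jointly behave like parities (Theorem 3.2). It follows that $m+1$ queries to such matrices are stronger than $m$ adaptive queries, for every $m$.

## 2 Preliminaries

**Notation** We write $[n]=\{1,\dots,n\}$. The *sign-rank* of a $\pm1$ matrix is the least rank of a real matrix with no zero entries and the same signs. A *parity* on $\{\pm1\}^r$ is a function $\pm\prod_{i\in I}\varepsilon_i$; constants are included. Parities are *independent* if their sets $I$ are linearly independent over $\mathbb F_2$. The *Fourier dimension* of a Boolean function is the dimension of the span of its Fourier support. Equivalently, it is the least number of parities that determine the function.

### 2.1 Scores and scoring systems

**Definition 2.1** (Score). A score of complexity $C$ consists of arbitrary encoders $q\mapsto\boldsymbol q\in\mathbb R^C$ and $x\mapsto\boldsymbol x\in\mathbb R^C$, followed by a real function of $(\boldsymbol q,\boldsymbol x)$. This function must be a polynomial of degree at most $C$ on each face of some arrangement of at most $C$ affine hyperplanes.

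Examples include dot products of any finite feature maps, hinge and squared hinge distances, box intersection volumes, and ReLU networks on the concatenated encodings.

**Definition 2.2** (System). An *$m$-score system* of complexity $C$, where $m\ge1$, computes scores $s_1,\dots,s_m$ of complexity $C$. It outputs a Boolean function of at most $C$ conditions $\pi_j(s_1,\dots,s_m)>0$. Each $\pi_j$ is a polynomial of degree at most $C$ whose coefficients may depend arbitrarily on the query.

An *adaptive* $m$-score system is a binary decision tree of depth $m$. Each node tests whether its own score, of complexity $C$, is positive.

For instance, an $m$-score system may feed its scores to a ReLU network of any fixed size and compare the result with a query-specific cutoff.

### 2.2 Problem statement

The *pattern* of $(q,x)$ is the vector $\varepsilon\in\{\pm1\}^{ab}$ with $\varepsilon_{ij}=1$ exactly when $\vec q_i$ and $\vec x_j$ match. A *rule* $g$ is a Boolean function of the pattern. A *workload* is a finitely supported distribution on pairs $(q,x)$.

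We say that **$m$ scores suffice for error $\delta$** if there is a $C$ such that every workload admits an $m$-score system of complexity $C$ that disagrees with $g$ with probability at most $\delta$. The system may be chosen with full knowledge of the workload.

**Why do existing methods not apply?** A sign-rank lower bound starts from a known sign matrix. Here only the final decision is prescribed, and even that may be wrong on some pairs. The intermediate tests are unknown. We therefore need a statement about *all* matrices of small sign-rank on a given set of pairs.

## 3 Scores are exactly as powerful as parities

**Overview of our approach** There are three steps. First, every test made by a system has bounded sign-rank. Second, on a suitable multiscale workload, all such tests behave like parities of the pattern. Third, a theorem of real algebraic geometry shows that tests on $m$ real numbers yield at most $m$ independent parities. The second step is the main one.

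### 3.1 From scores to sign-rank

**Proposition 3.1.** (Proven in Appendix C.2) Let $s_1,\dots,s_m$ be scores of complexity $C$. Let $\pi$ be a polynomial of degree at most $\Delta$ with query-dependent coefficients. On any finite sets of queries and documents, the matrix of the condition $\pi(s_1,\dots,s_m)>0$ has sign-rank bounded in terms of $m,C,\Delta$ alone.

### 3.2 From sign-rank to parities

Call a point $p=(\xi,y)\in\mathbb R^r\times\mathbb R$ a *row*, and a pair $(\sigma,\tau)\in\mathbb R^r\times\mathbb R^r$ a *column*. Put

$$S_\sigma p=\xi+y\sigma .$$

If $S_\sigma p-\tau$ has no zero coordinate, its sign vector is the *pattern* of the row and column.

**Theorem 3.2** (Lifting). (Proven in Appendices C.3–C.5) For all $r,M,D\ge1$ and $\eta>0$ there are finite sets $\mathcal R$ of rows and $\mathcal C$ of columns, and distributions $\mathcal D_\varepsilon$ on pairs of pattern $\varepsilon$, one for each $\varepsilon\in\{\pm1\}^r$, with the following property.

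Let $A=(A_1,\dots,A_M)$ be matrices on $\mathcal R\times\mathcal C$ of sign-rank at most $D$. Let $\mu$ be a distribution on $\{\pm1\}^r$, and let $L:\{\pm1\}^r\times\{\pm1\}^M\to[0,1]$ be a loss. Then there are parities $\chi=(\chi_1,\dots,\chi_M)$ such that

1. for every $\varepsilon$, the vector $\chi(\varepsilon)$ is the value of $A$ at some pair in the support of $\mathcal D_\varepsilon$;
2. $\displaystyle \mathbb E_{\varepsilon\sim\mu}L(\varepsilon,\chi(\varepsilon))\le \mathbb E_{\varepsilon\sim\mu}\,\mathbb E_{(p,c)\sim\mathcal D_\varepsilon}L(\varepsilon,A(p,c))+\eta .$

The proof uses Ramsey theory to find a small grid of rows on which most columns, after a shared rescaling, depend on $p$ only through $S_\sigma p$. Low rank forces most of these functions to be polynomials. At a random scale one monomial dominates a polynomial, and the sign of a monomial is a parity. A density argument ensures that the loss on the chosen grid is not much above average.

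### 3.3 The optimal error

Let $e_m(g,\mu)$ be the least error under $\mu$ with which a function of $m$ parities predicts $g$. Let $e^{\rm ad}_m(g,\mu)$ be the same quantity for parity decision trees of depth $m$.

**Theorem 3.3.** (Proven in Appendix C.6) Let $d\ge2a+b+1$, $\theta\in(-1,1)$ and $m\ge1$. Let $g$ be any rule and $\mu$ any distribution on patterns.

* **(a)** Every workload with pattern distribution $\mu$ admits an $m$-score system with error $e_m(g,\mu)$. Its scores are dot products, and its complexity depends only on $a,b,d,m$.
* **(b)** For every $C$ and $\eta>0$, there is a workload with pattern distribution $\mu$ on which every $m$-score system of complexity $C$ has error at least $e_m(g,\mu)-\eta$.

Both statements hold for adaptive systems with $e_m^{\rm ad}$ in place of $e_m$.

Hence $m$ scores suffice for error $\delta$ if and only if $e_m(g,\mu)\le\delta$ for all $\mu$.

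## 4 Consequences

In the first two corollaries, $d\ge2a+b+1$. All three are proven in Appendix C.7.

**Corollary 4.1** (Exact decisions). For a nonconstant rule, the least number of scores that suffices for error zero is its Fourier dimension. This equals $ab$ for every monotone rule that depends on all match bits. For soft containment, adaptive systems also need $ab$ scores.

The monotone case includes (1). For $a\le b$, it also includes multiset containment, in which distinct query items must match distinct document items.

**Corollary 4.2** (Decisions with errors). Let the rule be soft containment.

* **(a)** If $0<\delta\le1/100$ and $2^b\ge a/\delta$, then the least number $m$ of scores that suffices for error $\delta$ satisfies
$$\frac a2\log_2\frac{a}{7\delta}\ \le\ m\ \le\ a\Big\lceil\log_2\frac a\delta\Big\rceil .$$
* **(b)** For all $m$, $C$ and $\eta>0$, there is a workload on which every $m$-score system of complexity $C$ has error at least $\frac12\left(1-\frac ma-a2^{-b}\right)-\eta$.

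With $m=1$, part (b) applies to the hinge distance and to the Fourier feature score of [1], for every encoder and every fixed dimension.

**Corollary 4.3** (A strict query hierarchy). For all $m$ and $D$, there are $m+1$ matrices of sign-rank at most $3$ whose entrywise AND is not computed by any depth-$m$ decision tree that queries matrices of sign-rank at most $D$.

## 5 Conclusion

In the worst case, and for the systems of Definition 2.2, a long encoding buys exactly one thing: a score can report a parity of several matches. This does not help with exact soft containment. When errors are allowed, it removes the dependence of the number of scores on document length, but not on query length. It remains open how fast the dimension must grow with the corpus when there are too few scores.

# Appendix

## A Limitations

**(1)** The lower bounds are qualitative in the corpus size. They use Ramsey theory and compactness, and do not imply the quantitative bounds of [3–7].

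**(2)** The hard workloads correlate queries with documents and contain inner products very close to $\theta$. Small margins are unavoidable. With a fixed margin, one can round the items to a finite net and use a single dot product.

**(3)** The model excludes rules for combining scores that are not semialgebraic, such as softmax. Some restriction is necessary, because an unrestricted rule can decode the whole pair from one real number.

## B Further discussion on related work

**Sign-rank under Boolean operations** Closure of small sign-rank under intersection was studied in [8, 9] and refuted for the class UPP$^{\rm cc}$ in [7]. The constant-rank form of that question is the first level, $m=1$, of Corollary 4.3. Our subject is the behaviour of arbitrarily many unknown tests, including tests on real score values, in the presence of errors. Proposition 3.1 adapts an argument used for equality and support-rank oracles in [9, 10]. Ramsey theory is applied to other constant-cost oracle separations in [10, 11].

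**Polynomial tests** Minsky and Papert [12] showed that intersections of halfspaces require polynomials of unbounded degree. Rabin [13] bounded the number of tests needed to verify simultaneous positivity. Reading signs near a corner as parities is the idea of a *fan* in real algebraic geometry. These arguments assume regular functions of the input, whereas our encoders have no regularity.

**Other ingredients** The differencing argument in Lemma C.2 is classical for ridge functions; see [18]. Algebraic integers whose differences are units appear in [19]. The quantity $e_m$ is the error of linear sketching over $\mathbb F_2$ [20]. An $a\log a$ bound is known for the related one-round exists-equal problem [21].

## C Proofs of the technical results

### C.1 Results that we use

Fix a finite alphabet $P$. An *$n$-parameter word* $W$ is a word over $P\cup\{v_1,\dots,v_n\}$ in which all the variables occur, with first occurrences in increasing order. Substituting $u\in P^n$ gives a word $W(u)$. Substituting an $h$-parameter word of length $n$ gives an $h$-parameter *subword*. A *line* is a one-parameter word.

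**Graham–Rothschild [15].** Fix $h\le n$ and a number of colours. For large enough $N$, every colouring of the $h$-parameter words of length $N$ is constant on the $h$-parameter subwords of some $n$-parameter word.

**Density Carlson–Simpson [16].** Fix $n$ and $\beta>0$. Suppose that a set $U$ of words has density at least $\beta$ in $P^j$ for sufficiently many lengths $j$, the number depending only on $|P|,n,\beta$. Then there are a word $c$ and one-variable words $W_1,\dots,W_n$, each beginning with its variable, such that $cW_1(u_1)\cdots W_i(u_i)\in U$ for all $0\le i\le n$ and all letters $u_1,\dots,u_i$.

**Bröcker–Scheiderer [14].** Over any real closed field, a subset of $m$-dimensional space, $m\ge1$, defined by finitely many simultaneous strict polynomial inequalities can be defined by $m$ such inequalities. The new degrees are bounded in terms of $m$ and the number and degrees of the old polynomials. (Otherwise an ultraproduct would contradict the first statement.)

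**Uniform sampling [17].** There is $T=T(M,D,\eta)$ with the following property. Given $M$ matrices $A$ of sign-rank at most $D$ and a distribution on rows, some list of $T$ rows from its support reproduces the law of $A(\cdot,c)$ to total variation $\eta$, for every column $c$. Indeed, the relevant events are Boolean combinations of $M$ halfspaces in $\mathbb R^{MD}$, so they have bounded VC dimension.

### C.2 Proof of Proposition 3.1

The faces used by the scores are determined by at most $2mC$ comparisons of the form $\alpha(q)>\beta(x)$. Since the sets are finite, we can increase each $\beta$ slightly to remove ties without changing any outcome.

For each vector of outcomes, $\pi(s_1,\dots,s_m)$ is given by a polynomial of bounded degree in the document encodings, with coefficients depending on $q$. This polynomial defines a matrix of bounded rank on all pairs. Subtracting a small constant removes its zeros and preserves its positive entries.

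Now eliminate the comparisons one at a time. Let $B_1,B_0$ be matrices without zeros for the two outcomes of a comparison. For large $t$, the matrix

$$e^{t(\alpha(q)-\beta(x))}B_1(q,x)+e^{-t(\alpha(q)-\beta(x))}B_0(q,x)$$

has the sign of the selected branch. Its rank is at most $\operatorname{rank}B_1+\operatorname{rank}B_0$. ∎

### C.3 Directions, test points and the alphabet

Fix $r,M,D$ and $\eta\le1/8$. We prove Theorem 3.2 with $11\eta$ in place of $\eta$, which suffices.

**Directions** Choose an integer $k\ge M(r+1)D^2/\eta$ and a prime $\ell>2k$. For $j\in[k]$ put $\alpha_j=\sin^2(\pi j/\ell)/\sin^2(\pi/\ell)$. For $i\ne j$,

$$\alpha_i-\alpha_j=\frac{\sin(\pi(i+j)/\ell)}{\sin(\pi/\ell)}\cdot\frac{\sin(\pi(i-j)/\ell)}{\sin(\pi/\ell)}$$

is a product of two cyclotomic units. Let $O\subset\mathbb R$ be the ring of integers of $\mathbb Q(\alpha_1,\dots,\alpha_k)$. It contains every $\alpha_j$ and every $(\alpha_i-\alpha_j)^{-1}$. The set of *directions* is $\Sigma=\{\alpha_1,\dots,\alpha_k\}^r$.

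Fix a $\mathbb Z$-basis $\Omega$ of $O$ consisting of positive numbers. The vectors $\omega e_i$, for $\omega\in\Omega$ and $i\in[r]$, give integer coordinates on $O^r$. Boxes in $O^r$ refer to these coordinates. Let $\mathcal F$ be the set of nonzero real polynomials of degree less than $D$ in each integer coordinate.

**Test points** Draw $\gamma\in O^r$ with all integer coordinates uniform in $[B]$, and independently draw $t$ uniformly from $[B]^r$. Set

$$z(\varepsilon)=(\varepsilon_i2^{t_i}\gamma_i)_{i\in[r]}\in O^r .$$

As a real vector, $z(\varepsilon)$ has sign $\varepsilon$.

**Lemma C.1.** For large enough $B$ and every $f\in\mathcal F$, the function $\varepsilon\mapsto\operatorname{sign}f(z(\varepsilon))$ is a parity with probability at least $1-\eta/M$.

*Proof.* By the Schwartz–Zippel lemma, $f(\gamma)\neq0$ except with probability $r|\Omega|D/B$. In that case $u\mapsto f(u_1\gamma_1,\dots,u_r\gamma_r)$ is a nonzero polynomial with at most $K=(|\Omega|D)^r$ terms.

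Any two terms differ in the exponent of some $u_i$. Fix the other $t_j$. At $u=(2^{t_j})_j$, the magnitudes of the two terms are within a factor $K$ for at most $2\log_2K+1$ values of $t_i$. So, except with probability $K^2(2\log_2K+1)/B$, one term exceeds all the others combined in absolute value. That term determines the sign for every $\varepsilon$. ∎

Fix such a $B$, and a box $Z^*\subset O^r$ containing all possible test points.

**The alphabet** For directions $\sigma,\sigma'$ that differ only in coordinate $i$, and for $\omega\in\Omega$, define the *step*

$$h_{\sigma,\sigma',\omega}=\frac{\omega}{\sigma_i-\sigma_i'}\,(-\sigma',1)\in O^r\times O .$$

It satisfies $S_{\sigma'}h=0$ and $S_\sigma h=\omega e_i$. Steps are counted with their indices. Choose a box $Z$ containing $Z^*-S_\sigma o$ for every direction $\sigma$ and every subset sum $o$ of steps. Put

$$P_0=(Z\times\{0\})+\sum_{\text{steps }h}\{0,h\}.$$

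If $\sigma^0,\dots,\sigma^r$ are affinely independent directions, the kernels of the maps $S_{\sigma^j}$ span $\mathbb R^{r+1}$. Any two points of $P_0$ are then joined by a path $p_0,\dots,p_{r+1}$ with

$$S_{\sigma^j}p_j=S_{\sigma^j}p_{j+1}\qquad(0\le j\le r). \tag{2}$$

Let the finite alphabet $P\supseteq P_0$ contain such a path for every ordered pair of points of $P_0$ and every such list of directions.

**Lemma C.2.** Let $\Sigma'\subseteq\Sigma$. For $\sigma\in\Sigma'$, let $f_\sigma$ be a real function on $S_\sigma P_0$ that is not identically zero. Suppose that the functions $f_\sigma\circ S_\sigma$ span a space of dimension at most $D$. Then all but $rDk^{r-1}$ of the $f_\sigma$ agree on $Z^*$ with a member of $\mathcal F$.

*Proof.* The grid $\Sigma$ has $rk^{r-1}$ axis-parallel lines. On each, choose at most $D$ members of $\Sigma'$ whose functions span those of that line, and discard them.

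Fix a remaining $\sigma$. For each $i$, the function $f_\sigma\circ S_\sigma$ is a linear combination of functions $f_{\sigma'}\circ S_{\sigma'}$ with $\sigma'\in J_i$. Here $1\le|J_i|\le D$, and each $\sigma'\in J_i$ differs from $\sigma$ exactly in coordinate $i$.

Let $H$ consist of the steps $h_{\sigma,\sigma',\omega}$ with $\sigma'\in\bigcup_iJ_i$. Then $P_0$ is the union of the sets $o+(Z\times\{0\})+\sum_{h\in H}\{0,h\}$, over subset sums $o$ of the other steps. The image of such a set under $S_\sigma$ is the box

$$Z_o=S_\sigma o+Z+\sum_{i,\omega}\{0,1,\dots,|J_i|\}\,\omega e_i\ \supseteq\ Z^* .$$

Choose $o$ so that $f_\sigma$ does not vanish identically on $Z_o$.

Fix $i$ and $\omega$. In the $i$th linear relation, take successive differences along the steps $h_{\sigma,\sigma',\omega}$ for $\sigma'\in J_i$. This annihilates every $f_{\sigma'}\circ S_{\sigma'}$. So the $|J_i|$th difference of $f_\sigma$ along $\omega e_i$ vanishes wherever it is defined in $Z_o$. As this holds for every integer coordinate, $f_\sigma$ agrees on $Z_o$ with a member of $\mathcal F$. ∎

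### C.4 Low rank forces polynomial signs

Call the positions of a word its *levels*. An *array* on $P^n$ consists of vectors $\phi(w)$ and $\psi_{\sigma,l}(w)$ in $\mathbb R^D$, for $w\in P^n$, $\sigma\in\Sigma$ and $l\in[n]$, such that

* $\psi_{\sigma,l}(w)$ depends on $w$ only through $(S_\sigma w_i)_{i<l}$;
* every number $F_{\sigma,l}(w)=\langle\psi_{\sigma,l}(w),\phi(w)\rangle$ is nonzero.

Let $W$ be a parameter word whose variables first occur at $l_1<l_2<\cdots$. The *restriction* to $W$ has vectors $\phi(W(u))$ and $\psi_{\sigma,l_i}(W(u))$. It is again an array. Restriction to a line gives numbers $F_\sigma(p)$ for $p\in P$. We call $\sigma$ *polynomial* on the line if, for some $f\in\mathcal F$,

$$\operatorname{sign}F_\sigma((z,0))=\operatorname{sign}f(z)\quad\text{for all }z\in Z^*\text{ with }f(z)\ne0 .$$

**Lemma C.3.** For every $M'$ there is $n_0$ such that any $M'$ arrays on $P^{n_0}$ have a common line with the following property. For each array, all but $(r+1)D^2k^{r-1}$ directions are polynomial on that line.

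*Proof.* Suppose that there are counterexamples of every length. Restrictions of counterexamples are counterexamples.

Fix $n=|P_0|+2r+2D+5$, and enumerate the first-order formulas of ordered fields. For each $j$, colour an $h$-parameter word by the truth values of the first $j$ applicable formulas on the entries of its restricted arrays. Applying Graham–Rothschild successively for $h=1,\dots,n$ gives a counterexample on $P^n$ on which all these colourings are constant.

Take a nonprincipal ultraproduct over $j$. We obtain arrays on $P^n$ over an ordered field extending $\mathbb R$. The *type* of a tuple is the set of formulas that it satisfies. By construction:

> **(H)** Choose a nonempty set $I$ of levels and fix the letters outside $I$. The type of the resulting arrays on $P^I$ depends only on $|I|$.

Write $\operatorname{st}\alpha\in[-\infty,\infty]$ for the standard part of $\alpha$, and $\alpha\approx\beta$ if $\operatorname{st}(\alpha/\beta)=1$. A type determines the standard part of every definable quantity.

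We will find a line with the required property. That property concerns only a finite table of signs, which also occurs in some of the real counterexamples. This will be the contradiction. We treat one array, since the line will be the same for all of them.

We use the following observation twice.

> **(P)** Let $\psi_0,\dots,\psi_D$ have nonzero inner products with $\phi$. There are indices $i<j$, depending only on the type of $(\psi_0,\dots,\psi_D,\phi)$, such that
> $$\frac{\langle\psi_j,\phi'\rangle}{\langle\psi_i,\phi'\rangle}\approx\frac{\langle\psi_j,\phi\rangle}{\langle\psi_i,\phi\rangle}$$
> whenever $(\psi_0,\dots,\psi_D,\phi')$ has that same type.

To see this, take the first vector that lies in the span of its predecessors and express it in terms of them. This gives a definable nontrivial relation $\sum c_i\psi_i=0$. The two largest terms of $\sum c_i\langle\psi_i,\phi\rangle=0$ are nonzero and within a factor $D$ in absolute value. Their ratio therefore has a finite nonzero standard part, which the type determines. This proves (P).

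Call two words *$\sigma$-parallel* if their letters have the same images under $S_\sigma$ at every level. Such words have the same vectors $\psi_{\sigma,l}$. Write $w[l{:}p]$ for $w$ with the letter at level $l$ replaced by $p$.

**Step 1: a level is proportional to an earlier level.** Let $i<j$, and let $w,w'$ be $\sigma$-parallel with $w_i=w_j=w_i'=p$. We claim that

$$\frac{F_{\sigma,j}(w')}{F_{\sigma,i}(w')}\approx\frac{F_{\sigma,j}(w)}{F_{\sigma,i}(w)} . \tag{3}$$

First suppose that the words differ at just one level $l\notin\{i,j\}$. By (H), it suffices to check one instance with the same letters and the same relative order of $i,j,l$. Put $p$ at the levels $2,4,\dots,2D+2$. Then (P) selects two of these levels, independently of the other letters. Place $l$ at an odd level in the required relative position. Changing its letter as prescribed preserves the $D+1$ vectors $\psi$, and by (H) it preserves the type. So (3) holds. Changing letters one at a time proves (3) whenever $w_j'=p$.

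It remains to change level $j$ from $p$ to a letter $p'$ with $S_\sigma p'=S_\sigma p$. Let $\rho$ be the standard part of the factor by which this multiplies the ratio. By (H), it does not depend on the levels or on the other letters. Suppose that $\rho\ne1$, and choose a real $\vartheta$ strictly between $1$ and $\rho$.

Take $D+1$ disjoint pairs of levels $i_\nu<j_\nu$, and a word $w$ with $p$ at all of them. For $J\subseteq\{0,\dots,D\}$, obtain $w^J$ by putting $p'$ at the levels $j_\nu$ with $\nu\in J$. Let $Q_\nu=F_{\sigma,j_\nu}/F_{\sigma,i_\nu}$. By the case already proven, $\operatorname{st}(Q_\nu(w^J)/Q_\nu(w))$ is $\rho$ if $\nu\in J$ and $1$ otherwise. Now

$$\Big\langle \frac{\psi_{\sigma,j_\nu}(w)}{Q_\nu(w)}-\vartheta\,\psi_{\sigma,i_\nu}(w),\ \phi(w^J)\Big\rangle=F_{\sigma,i_\nu}(w^J)\Big(\frac{Q_\nu(w^J)}{Q_\nu(w)}-\vartheta\Big).$$

By (H), the sign of the first factor does not depend on $J$. Thus $D+1$ fixed linear forms in dimension $D$ take all $2^{D+1}$ strict sign patterns. This contradicts their linear dependence, and proves (3).

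**Step 2: there are at most $D$ reference classes.** From now on, all words begin with a fixed *header* listing $P_0$, with the letter $p$ at level $i_p$. Define the reference functions

$$G_{\sigma,p}(w)=F_{\sigma,i_p}(w)\qquad(\sigma\in\Sigma,\ p\in P_0).$$

Their vectors $\psi$ are fixed by the header. By (H), the type of these vectors together with $\phi(w)$ does not depend on $w$. In particular, each reference has constant sign.

Call two references equivalent if their ratio is constant in $w$ up to $\approx$. By (P), any $D+1$ references include an equivalent pair. So there are at most $D$ classes.

For a level $l$ after the header, put

$$\kappa_{\sigma,p,l}(w)=\frac{F_{\sigma,l}(w[l{:}p])}{G_{\sigma,p}(w[l{:}p])},\qquad V_{\sigma,p,l}(w)=\kappa_{\sigma,p,l}(w)\,G_{\sigma,p}(w).$$

The coefficient $\kappa_{\sigma,p,l}(w)$ does not depend on $w_l$. Equation (3) gives

$$F_{\sigma,l}(w)\approx V_{\sigma,p,l}(w)\quad\text{if }S_\sigma w_l=S_\sigma p, \tag{4}$$

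$$\kappa_{\sigma,p,l}(w)\approx\kappa_{\sigma,p,l}(w')\quad\text{if }w,w'\text{ are }\sigma\text{-parallel outside level }l. \tag{5}$$

**Step 3: few directions are special.** For $p,p'\in P_0$, consider

$$\operatorname{st}\big|V_{\sigma,p,l}(w)/V_{\sigma,p',l}(w)\big|\in[0,\infty]. \tag{6}$$

By (H), it depends only on $\sigma,p,p'$ and the letter $w_l$. Call $\sigma$ *special* if, for some $p,p'$, it is not constant as $w_l$ ranges over $P_0$. The references $G_{\sigma,p}$ and $G_{\sigma,p'}$ then lie in different classes. We claim that the directions that are special through a given pair of classes lie in an affine hyperplane.

Let $R=|G/G'|$, where $G,G'$ represent the two classes. Let $p^-$ and $p^+$ minimize and maximize $R(w[l{:}\cdot])$ over $P_0$. By (H), the same letters work for all $w$ and all $l$ after the header.

Let $\sigma$ be special through this pair. After exchanging $p,p'$ if necessary, (6) equals $\operatorname{st}(\kappa_l(w)R(w))$, where $\kappa_l$ is a positive constant times $|\kappa_{\sigma,p,l}/\kappa_{\sigma,p',l}|$. Since (6) is not constant, it is strictly smaller at $p^-$ than at $p^+$. With (5), this gives

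$$R(w)<R(w')\quad\text{if }w_l=p^-,\ w'_l=p^+,\text{ and }w,w'\text{ are }\sigma\text{-parallel outside }l. \tag{7}$$

Suppose that (7) holds for affinely independent directions $\sigma^0,\dots,\sigma^r$. Take a path (2) from $p_0=p^+$ to $p_{r+1}=p^-$. Choose two disjoint groups of $r+1$ levels after the header. Fill the first with $p^+$ and the second with $p^-$.

For $j=0,\dots,r$, make the following move. Change every letter of the first group from $p_j$ to $p_{j+1}$, and change one remaining $p^-$ of the second group to $p^+$. By (7) for $\sigma^j$, each move increases $R$. At the end, the two groups have exchanged contents. Repeating the moves with their roles reversed returns to the initial word with a larger value of $R$, which is impossible.

This proves the claim. A hyperplane contains at most $k^{r-1}$ points of $\Sigma$, so at most $D^2k^{r-1}$ directions are special.

**Step 4: pass to real functions.** Fix a level $l$ after the header and all letters at other levels. This is our line. Regard all quantities as functions of $w_l\in P_0$.

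For a nonspecial $\sigma$, choose $p_\sigma\in P_0$ to maximize $|V_{\sigma,p,l}|$ at one fixed value of $w_l$. For every $p\in P_0$, the function $\operatorname{st}(V_{\sigma,p,l}/|V_{\sigma,p_\sigma,l}|)$ is then finite and constant. Indeed, its absolute value is constant because $\sigma$ is not special, and its sign is constant by Step 2. By (4), we can therefore write

$$\operatorname{st}\big(F_{\sigma,l}/|V_{\sigma,p_\sigma,l}|\big)=f_\sigma\circ S_\sigma$$

for a real function $f_\sigma$ on $S_\sigma P_0$. This function is $\pm1$ at $S_\sigma p_\sigma$. Wherever it is nonzero, it gives the sign of $F_{\sigma,l}$.

Group the nonspecial directions by the class of $G_{\sigma,p_\sigma}$. In a group with representative $G$, we have $f_\sigma\circ S_\sigma=\operatorname{st}(F_{\sigma,l}/(c_\sigma G))$ for constants $c_\sigma$. The matrix inside the standard part, indexed by $\sigma$ and $w_l$, has finite entries. Its rank is at most $D$, because $\psi_{\sigma,l}$ does not depend on $w_l$. Taking standard parts preserves the vanishing of minors, so Lemma C.2 applies to each of the at most $D$ groups.

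In all, at most $D^2k^{r-1}+rD^2k^{r-1}$ directions fail to be polynomial. ∎

### C.5 Proof of Theorem 3.2

Lemma C.3 alone might select a line on which the loss is unusually large. We prevent this by first passing to a parameter word on which every line has small loss.

**Construction** Let $T$ be given by uniform sampling, and $n_0$ by Lemma C.3 with $M'=MT$. Choose $n_1$ so that $\eta n_1/2$ lengths suffice in the density Carlson–Simpson theorem with $n=n_0$ and $\beta=\eta/2$.

Take integers $N_1\gg N_2\gg\dots\gg N_{n_1-1}$, specified below, and put $N=1+\sum_iN_i$. For $w\in P^N$, define the rows and columns

$$p(w)=\sum_{j\le N}\lambda^jw_j,\qquad c(\sigma,l,w)=\Big(\sigma,\ \sum_{j<l}\lambda^jS_\sigma w_j\Big).$$

These form $\mathcal R$ and $\mathcal C$. For this pair, the vector $S_\sigma p-\tau$ equals $\lambda^l(S_\sigma w_l+O(\lambda))$. Choose $\lambda>0$ so small that the pair has pattern $\varepsilon$ whenever $w_l=(z(\varepsilon),0)$ for a test point $z(\varepsilon)$.

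Choose random levels by setting $l_1=1$ and drawing the gaps $l_{i+1}-l_i$ independently and uniformly from $[N_i]$, for $i<n_1$. Set $l_{n_1+1}=l_{n_1}+1$. To sample from $\mathcal D_\varepsilon$:

1. Draw the levels, a uniform $i\in[n_1]$, a uniform $\sigma\in\Sigma$, and $\gamma,t$.
2. Draw $w\in P^N$ uniformly subject to $w_{l_i}=(z(\varepsilon),0)$.
3. Output $(p(w),c(\sigma,l_i,w))$.

Now fix $A,\mu,L$. Let $\mathcal E$ be the expected loss of $A$ when $\varepsilon\sim\mu$ and the pair is drawn from $\mathcal D_\varepsilon$.

**Later levels have little influence** For uniform $w\in P^N$, let $\Pi^j_{\sigma,l}$ be the conditional law of $A(p(w),c(\sigma,l,w))$ given $w_1,\dots,w_j$. As $j$ increases, this is a martingale of probability vectors. Its expected squared $\ell_2$ increments sum to at most $1$.

For $i<n_1$, given $l_i$, any fixed index lies in $[l_{i+1},l_{n_1}]$ with probability at most $(1+\sum_{j>i}N_j)/N_i$. Orthogonality of the increments gives

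$$\mathbb E\,\big\|\Pi^{l_{n_1}}_{\sigma,l_i}-\Pi^{l_{i+1}-1}_{\sigma,l_i}\big\|_2^2\le\frac{1+\sum_{j>i}N_j}{N_i}. \tag{8}$$

For $i=n_1$ the difference is zero.

A *frame* specifies the levels $l_1,\dots,l_{n_1}$ and the letters at all other positions before $l_{n_1}$. A word $u\in P^{n_1}$ supplies the letters at the levels. Call a frame *regular* if the two laws in (8) are within total variation $\eta$ for all $\sigma$, $i$ and $u$.

Choose the $N_i$ in decreasing order of $i$, making each bound (8) small enough. By Markov's inequality and a union bound over $\sigma,i,u$, a random frame is then regular with probability at least $1-\eta$. This choice does not depend on $A,\mu,L$.

**Many prefixes have small loss** Given a frame, $\Pi^{l_{i+1}-1}_{\sigma,l_i}$ depends on $u$ only through $u_1,\dots,u_i$. For $v\in P^{i-1}$, let $e(v)$ be the expected loss under this law with $(u_1,\dots,u_i)=(v,(z(\varepsilon),0))$, averaged over $\varepsilon\sim\mu$ and $\sigma,\gamma,t$.

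The mean of $e(v)$ over the frame, $i$ and $v$ is $\mathcal E$. So some regular frame has mean at most $\mathcal E/(1-\eta)\le\mathcal E+2\eta$. Fix that frame.

Call $v$ *good* if $e(v)\le\mathcal E+4\eta$. By Markov's inequality, a random $v$ is good with probability at least $\eta$. Hence good words have density at least $\eta/2$ at each of at least $\eta n_1/2$ lengths.

Apply the density Carlson–Simpson theorem and pad the result with fixed letters. This gives an $n_0$-parameter word $W$ of length $n_1$. Under every substitution, the prefix of $W$ before the first occurrence of each variable is good.

**Extracting the parities** For each $u\in P^{n_1}$, a uniform suffix after position $l_{n_1}$ gives a distribution on rows. Choose rows $p_1(u),\dots,p_T(u)$ from it by uniform sampling.

Fix a sign factorization in $\mathbb R^D$ of each matrix $A_j$. Each pair $(j,\nu)\in[M]\times[T]$ defines an array on $P^{n_1}$. Its vector $\phi(u)$ is that of the row $p_\nu(u)$. Its vector $\psi_{\sigma,i}(u)$ is that of the column $c(\sigma,l_i,w)$, which depends only on the frame and on $S_\sigma u_1,\dots,S_\sigma u_{i-1}$.

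Restrict these $MT$ arrays to $W$ and apply Lemma C.3. We obtain a line $p\mapsto u(p)$ in $P^{n_1}$. Its variable first occurs at some position $i$, after a good prefix $v$. For each $\sigma$, the column $c_\sigma$ at level $l_i$ is constant along the line. For random $\sigma,\gamma,t$ and uniform $\nu\in[T]$, define

$$\chi(\varepsilon)=A\big(p_\nu(u((z(\varepsilon),0))),\ c_\sigma\big).$$

The pair on the right lies in the support of $\mathcal D_\varepsilon$, so property 1 always holds.

By regularity and sampling, the expected loss of $\chi$ is at most $e(v)+2\eta\le\mathcal E+6\eta$. By the choice of $k$, the direction $\sigma$ is polynomial for all $M$ arrays with index $\nu$, except with probability $\eta$. Given this, Lemma C.1 shows that all components of $\chi$ are parities, except with probability $\eta$.

Some outcome therefore consists of parities and has loss at most $(\mathcal E+6\eta)/(1-2\eta)\le\mathcal E+11\eta$. ∎

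### C.6 Proof of Theorem 3.3

**(a)** Choose $\theta'<\theta$ so that no item inner product of the workload lies in $[\theta',\theta)$. The parity of the match bits in a set $I$ is the sign of

$$\prod_{(i,j)\in I}\big(\langle\vec q_i,\vec x_j\rangle-\theta'\big).$$

This is a dot product of tensors of dimension at most $(d+1)^{ab}$. Use these scores for the parities of an optimal predictor or decision tree.

**(b)** Put $r=ab$ and index coordinates by $[a]\times[b]$. Map a row $(\xi,y)$ to a query, and a column $(\sigma,\tau)$ to a document, by

$$\vec q_i=(\xi_{i\cdot},\ ye_i,\ e_i),\qquad \vec x_j=(e_j,\ \sigma_{\cdot j},\ -\tau_{\cdot j})\qquad\text{in }\mathbb R^b\times\mathbb R^a\times\mathbb R^a .$$

Their inner product is $\xi_{ij}+y\sigma_{ij}-\tau_{ij}$. Rescale every item to length $\sqrt{1-|\theta|}$. Append $\sqrt{|\theta|}$ to query items and $\operatorname{sign}(\theta)\sqrt{|\theta|}$ to document items, and pad with zeros. The items are now unit vectors in $\mathbb R^d$, and a row and column of pattern $\varepsilon$ give a query and document of pattern $\varepsilon$.

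Our workload is the image of $\sum_\varepsilon\mu(\varepsilon)\mathcal D_\varepsilon$, for values of $M,D$ that depend only on $m,C$.

An adaptive system has fewer than $2^m$ tests, all of bounded sign-rank by Proposition 3.1. Apply Theorem 3.2, with the loss indicating that the tree's output differs from $g(\varepsilon)$. We obtain a parity decision tree of depth $m$ whose error exceeds that of the system by at most $\eta$.

Now take an $m$-score system with polynomials $\pi_1,\dots,\pi_C$. For each query and each $J\subseteq[C]$ of size $m+1$, Bröcker–Scheiderer gives polynomials $\pi_{J,1},\dots,\pi_{J,m}$ of bounded degree such that, on $\mathbb R^m$,

$$\bigwedge_{j\in J}(\pi_j>0)\iff\bigwedge_{i\in[m]}(\pi_{J,i}>0). \tag{9}$$

By Proposition 3.1, the old and new conditions form a bounded number of matrices of bounded sign-rank. Apply Theorem 3.2 to all of them, with the loss indicating that the system's output differs from $g(\varepsilon)$. By property 1, the resulting parities satisfy (9) at every $\varepsilon$.

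Suppose that the parities $\chi_j$, $j\in J$, were independent. Then the left side of (9) would hold on exactly a $2^{-m-1}$ fraction of the cube. But the right side defines either the empty set or an affine subspace of codimension at most $m$. This is a contradiction.

So $\chi_1,\dots,\chi_C$ are all determined by at most $m$ parities. Property 2 now shows that $e_m(g,\mu)$ is at most the error of the system plus $\eta$. ∎

### C.7 Proofs of the corollaries

Identify patterns with $y\in\mathbb F_2^{a\times b}$, where $1$ denotes a match. Soft containment says that each of the $a$ blocks $y_i\in\mathbb F_2^b$ is nonzero.

**Corollary 4.1.** We have $e_m(g,\mu)=0$ for all $\mu$ exactly when $m$ parities determine $g$. With Theorem 3.3, this proves the first claim.

If fewer than $ab$ parities determine $g$, then $g(y+v)=g(y)$ for some $v\ne0$ and all $y$. Fix the bits outside the support of $v$. Then $g$ has the same value when the remaining bits are all zero as when they are all one. A monotone $g$ therefore does not depend on those bits.

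Finally, each leaf of a parity decision tree of depth less than $ab$ contains an even number of patterns. Soft containment accepts $(2^b-1)^a$ patterns, which is odd. ∎

**Corollary 4.2.** For the upper bound, apply $\lceil\log_2(a/\delta)\rceil$ independent uniform linear forms to each block. Accept if every block gives some nonzero value. Each input is misclassified with probability at most $\delta$. So for every $\mu$, some fixed choice of forms has error at most $\delta$.

For the lower bounds, let $U$ be the uniform distribution, and let $U_i$ be $U$ conditioned on $y_i=0$. Take

$$\mu=\frac12U+\frac1{2a}\sum_{i\in[a]}U_i .$$

Containment always fails under $U_i$. Under $U$ it fails with probability at most $a2^{-b}$.

Let a predictor depend on a space $Y$ of linear forms of dimension at most $m$, and let $E$ be the event that it rejects. Let $Y_i\subseteq Y$ consist of the forms supported on block $i$, and put $m_i=\dim Y_i$. Then $\sum_i m_i\le m$. The law of the values of $Y$ under $U_i$, relative to their law under $U$, has density

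$$R_i=2^{m_i}\,\mathbf 1[\text{all forms in }Y_i\text{ vanish}].$$

Under $U$, the $R_i$ are independent, with mean $1$ and variance at most $2^{m_i}$.

At most $m$ of the $R_i$ differ from the constant $1$. Hence $\frac1a\sum_iU_i(E)\le U(E)+m/a$, and the error is at least $\frac12(1-m/a-a2^{-b})$. Theorem 3.3 gives part (b).

For part (a), suppose that the error is at most $\delta$ and $a2^{-b}\le\delta$. Then $U(E)\le3\delta$. The set $I=\{i:m_i\le2m/a\}$ has size at least $a/2$, so the average of $U_i(E)$ over $I$ is at least $1-4\delta$. Let $\bar R$ be the average of $R_i$ over $I$. By Cauchy–Schwarz,

$$(1-7\delta)^2\le\big(\mathbb E_U[\mathbf 1_E(\bar R-1)]\big)^2\le U(E)\operatorname{Var}_U\bar R\le\frac{6\delta\,2^{2m/a}}{a}.$$

For $\delta\le1/100$ the left side is at least $6/7$. Thus $2^{2m/a}\ge a/(7\delta)$, and Theorem 3.3 completes the proof. ∎

**Corollary 4.3.** Apply Theorem 3.2 with $r=m+1$ and $M=2^m$. On $\mathcal R\times\mathcal C$, each condition $\xi_i+y\sigma_i-\tau_i>0$ has sign-rank at most $3$, since a slight increase of $\tau_i$ removes ties. Suppose that a depth-$m$ tree of matrices of sign-rank at most $D$ computed their AND. By property 1, a parity decision tree of depth $m$ would then compute the AND of $m+1$ bits. This is impossible, because each of its leaves contains an even number of inputs. ∎
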